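# Uncertainty, thin objects and pictures of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which grayscale objects escape the maximum cluster test of Langovoy and Wittich when it is repeated over a whole scale of thresholds. The picture $f$ may have any shape and may change sign. For a nonparametric class of noise of level $\sigma$, for every screen size and for all critical values, the power exceeds the level by at most $C(\|f\|_{8/3}/\sigma)^c$. Moreover, an object of dimension less than $5/4$ with small but constant contrast is missed even as the resolution tends to infinity. Both $8/3$ and $5/4$ are sharp.

The main tool is an analogue for percolation of the uncertainty principle of Fefferman and Phong. It also shows that critical percolation keeps Cardy's formula, and has no infinite cluster, under all $\ell^q$ perturbations of its site probabilities if and only if $q\le 8/3$.

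## 1 Introduction

A quick way to decide whether a noisy image contains an object is to threshold it and look for an unusually large black cluster. No model for the object's boundary is needed, which makes the method attractive for irregular objects such as tumours and cracks.

Langovoy and Wittich (2011) extended the method to *realistic pictures*, whose intensity is unknown, varies between pixels and may be negative. They proposed to repeat the test over dyadic thresholds. They also gave an uncertainty relation: on an $N\times N$ screen, their test cannot detect a picture whose largest signal to noise ratio is below order $N^{-2}\log N$. This relation involves only the brightest pixel. It treats a single spot, a crack and a fully lit screen alike.

We ask how an arbitrary picture should be measured in such a relation. Our answer is the quantity
$$\sup_{\Lambda}\ (\text{side of }\Lambda)^{3/4}\,\bigl(\text{average of }|f/\sigma|^q\text{ over }\Lambda\bigr)^{1/q},$$
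where $\Lambda$ runs over all squares and $q>1$. Suppose it is below a certain constant. Then the probability that the picture changes the decision is bounded by a power of the term in which $\Lambda$ is the whole screen. The condition is modelled on the Fefferman–Phong criterion for a potential to have no bound state (Fefferman, 1983), with $3/4$ in place of $2$.

The closest statistical work is by Arias-Castro and Grimmett (2013), who studied cubes and paths of constant intensity. Their impossibility results for this test concern a single threshold that stays away from the critical one. Under a scaling hypothesis, they showed that a near-critical threshold detects far fainter cubes. Our bound covers near-critical thresholds, and it shows that they bring no such gain for thin objects.

In percolation theory, the stability results of Kesten (1987) and Nolin (2008) allow varying site probabilities, but every one of them must lie in the critical window of the whole box. Other results treat special geometries:

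- radial perturbations (Chayes, Chayes and Durrett, 1987), including the borderline decay (Chayes and Nolin, 2009);
- a straight line of defects (Zhang, 1994; Friedli, Ioffe and Velenik, 2013);
- random holes (van den Berg and Nolin, 2021).

Kakutani's theorem covers arbitrary perturbations in $\ell^2$. The dimension $5/4$ appears in Schramm and Smirnov (2011) as the threshold for a set to avoid pivotal points. We know of no earlier criterion for arbitrary perturbations that reaches the scale-invariant space $\ell^{8/3}$.

Section 2 collects what we need from percolation theory, and Section 3 describes the model and the test. Section 4 proves the Fefferman–Phong type bound. Section 5 treats a single threshold. Section 6 contains the main result, Theorem 3, and shows that its exponents are sharp. Two estimates on cluster sizes are proved in the Appendix.

## 2 Percolation theory

We realise the triangular lattice $\mathcal T$ as $\mathbb Z^2$, where neighbours differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Distances are taken in the maximum norm, and $\Lambda(x,R)=\{y:|y-x|\le R\}$. The *screen* is $\mathcal T^{(N)}=\{1,\dots,N\}^2$. Under $P_p$, sites are independently black with probability $p$ and white otherwise. The positive constants $c,C$ may change from line to line. They never depend on $N$ or on the picture.

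Let $\kappa(x;r,R)$ be the number of black clusters of the annulus $\{r\le|y-x|\le R\}$ that meet both of its boundaries. It cannot decrease on passing to a concentric sub-annulus. The event $\{\kappa\ge2\}$ is the alternating four-arm event. Put
$$\pi(R)=P_{1/2}(\kappa(0;1,R)\ge1),\qquad s(R)=R^2\pi(R),\qquad \xi(p)=|p-\tfrac12|^{-4/3},$$
and write $\alpha_1(R)=\pi(R)$ and $\alpha_2(R)=R^{-5/4}$. We use the FKG inequality and the following known facts.

**Proposition 1.**

(i) *For $1\le r\le R$ and $\ell=1,2$,*
$$P_{1/2}(\kappa(x;r,R)\ge\ell)\le C\,\frac{\alpha_\ell(R)}{\alpha_\ell(r)}.\tag{1}$$
*Moreover $c(r/R)^{1/8}\le\pi(R)/\pi(r)\le C(r/R)^{1/10}$. At $p=1/2$, three alternating crossings of a half-annulus with these radii have probability at most $C(r/R)^2$.*

(ii) *Fix $K$ and $p_0>0$. Uniformly in $p\in[p_0,1/2]$ and $R\le K\xi(p)$, the Russo–Seymour–Welsh (RSW) bounds hold for both colours at scale $R$, and $P_p(\kappa(0;1,R)\ge1)\ge c\pi(R)$.*

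(iii) *For $p<1/2$, a square of side $5R$ contains a black path of diameter $R$ with probability at most $Ce^{-cR/\xi(p)}$.*

The near-critical theory and the half-plane bound are in Kesten (1987) and Nolin (2008). The four-arm exponent of Smirnov and Werner (2001) holds up to constants by Du, Gao, Li and Zhuang (2024), which also makes $\xi(p)$ comparable to the characteristic length. The bounds on $\pi$ follow from the exponent $5/48$ of Lawler, Schramm and Werner (2002), in the form of Garban, Pete and Schramm (2013, Proposition 4.9).

**Lemma 1.** *For $x\in\mathcal T^{(N)}$, the bound (1) remains true if all sites off the screen are made white.*

**Proof.** The case $\ell=1$ follows from monotonicity. For $\ell=2$, the probability vanishes if $R\ge N$. Halving $R$, we may assume $R<N/2$.

Let $d_1\le d_2$ be the distances from $x$ to the nearest vertical and the nearest horizontal side, in increasing order. Consider the three sub-annuli with radii in $[1,d_1]$, $[4d_1+4,d_2]$ and $[4d_2+4,\infty)$. The first lies in the screen. The others meet the screen in a half or a quarter of an annulus, where two distinct black crossings are separated by a white one. After recentring at the nearest boundary point, this is a half-plane three-arm event. Multiplying the three independent bounds gives (1). ∎

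## 3 Maximum cluster test and realistic pictures

A picture is any function $f:\mathcal T^{(N)}\to\mathbb R$. We observe $Y(x)=f(x)+\sigma\varepsilon(x)$ and test $H_0:f=0$. Thresholds are bounded by a fixed number $\bar a>0$, which reflects the range of the detector.

**Noise Properties.**

1. The $\varepsilon(x)$ are independent and symmetric, with a common distribution function $F$.
2. $F$ is Lipschitz and $F'(0)>0$.
3. $F(\bar a/\sigma)<1$.

Let $T_+(a)$ and $T_-(a)$ be the sizes of the largest clusters of $\{Y\ge a\}$ and $\{Y\le-a\}$.

**Definition 1 (Multiple maximum cluster test).** For $k\ge0$, choose thresholds $a_k\in(2^{-k-1}\bar a,2^{-k}\bar a]$ and critical values $\phi_k^\pm\in\mathbb N\cup\{\infty\}$. Reject $H_0$ if $T_\pm(a_k)\ge\phi^\pm_k$ for some $k$ and some sign. We write $\Psi(f)$ for the indicator of rejection.

These choices are deterministic, but they may depend on $N$, on $F$ and even on $f$. An infinite critical value omits a test.

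**Definition 2 (Strength).** Fix $1<q\le8/3$, with conjugate exponent $q'$. For a function $u$ on $\mathcal T$, or on the screen and extended by zero, put
$$\mu_u(x,R)=R^{3/4-2/q}\|u\|_{\ell^q(\Lambda(x,R))},\qquad [u]=\sup_{x,\,R\ge1}\mu_u(x,R).$$
For $u$ on the screen, put $\mu_N(u)=N^{3/4-2/q}\|u\|_q$.

Clearly $\mu_N(u)\le[u]$. For $q=8/3$, both equal $\|u\|_{8/3}$.

## 4 Percolation with a varying signal

Let $\mathcal D$ be a screen or the whole lattice, and let $u\ge0$ be a function on $\mathcal D$. Let $U_x$, $x\in\mathcal T$, be independent and uniform on $[0,1]$. In the *critical configuration*, $x$ is black if $x\in\mathcal D$ and $U_x\le1/2$.

Call $x\in\mathcal D$ *free* if $|U_x-1/2|\le u(x)$. A configuration is *admissible* if it differs from the critical one only at free sites. Let $W_\ell(x;r,R)$ be the event that $\kappa(x;r,R)\ge\ell$ in some admissible configuration. It depends only on the variables $U_y$ in the annulus.

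**Proposition 2.** *There are $\eta_0,A,C_0>0$, depending only on $q$, with the following property. Suppose $\mu_u(x,R)\le\eta_0$ for all $x$ and all $R\le2^J$. Put $t=3q'$ and*
$$w_j(x)=\prod_{k=0}^j\bigl(1+A\mu_u(x,2^k)\bigr).$$
*Then, for $0\le i\le j\le J$:*

(a) *the average of $w_j^t$ over any box $\Lambda(z,2^j)$ is at most $2^t$;*

(b) *$P(W_\ell(x;2^i,2^j))\le C_0\,w_j(x)\,\alpha_\ell(2^j)/\alpha_\ell(2^i)$ for $x\in\mathcal D$ and $\ell=1,2$.*

The switching argument below is adapted from Garban, Pete and Schramm (2018, Section 8), where $u$ is constant. Here the weights $w_j$ need not be bounded, and the induction is closed through their averages.

**Proof.** (a) Interchange sums and cover $\Lambda(z,2^{j+1})$ by four boxes of radius $2^j$. This shows that the average of $\mu_u(\cdot,2^k)^q$ over $\Lambda(z,2^j)$ is at most $9\eta_0^q2^{-3q(j-k)/4}$. Since $\mu_u(\cdot,2^k)\le\eta_0$ and $t\ge q$, its normalised $L^t$ norm is at most $3\eta_02^{-3q(j-k)/(4t)}$. By telescoping,
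$$w_j\le1+\sum_{k=0}^jA\mu_u(\cdot,2^k)(1+A\eta_0)^{j-k}.$$
Minkowski's inequality gives (a) as soon as $A\eta_0$ is small in terms of $q$.

(b) Let $j\ge i+5$, and take an admissible configuration with $\kappa(x;2^i,2^j)\ge\ell$. One at a time, reset the free sites $y$ with $2^{i+2}\le|y-x|<2^{j-2}$ to their critical colours. If $\kappa\ge\ell$ persists, then the critical configuration has $\kappa(x;2^{i+2},2^{j-3})\ge\ell$.

Otherwise $\kappa$ changes at some free site $y$. Say $2^k\le|y-x|<2^{k+1}$. When $y$ is white, two distinct black clusters of the annulus must be adjacent to $y$ and reach its boundary, since otherwise the colour of $y$ would not affect $\kappa$. So the four events
$$\{y\text{ is free}\},\quad W_2(y;1,2^{k-2}),\quad W_\ell(x;2^i,2^{k-1}),\quad W_\ell(x;2^{k+2},2^j)$$
all occur. They depend on disjoint sets of sites, and the first has probability at most $2u(y)$. Put
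$$b(i,j)=\frac{\alpha_\ell(2^i)}{\alpha_\ell(2^j)}P(W_\ell(x;2^i,2^j)),\qquad g_k=\sum_{|y-x|<2^{k+1}}u(y)P(W_2(y;1,2^{k-2})).$$
By Proposition 1 and Lemma 1, there is an absolute constant $C_0$ such that
$$b(i,j)\le C_0+C_0\sum_{k=i+2}^{j-3}g_k\,b(i,k-1)\,b(k+2,j).$$
This is trivially true for $j<i+5$ as well. Let $\mathrm{Cat}_n\le4^n$ be the Catalan numbers. Their recursion gives, by induction on $j-i$,
$$b(i,j)\le\sum_{S\subset\{i+2,\dots,j-3\}}\mathrm{Cat}_{|S|}\,C_0^{2|S|+1}\prod_{k\in S}g_k\ \le\ C_0\prod_{k=i+2}^{j-3}(1+4C_0^2g_k).\tag{2}$$

Now suppose (b) holds for all smaller $j$. By Hölder's inequality and (a),
$$g_k\le C2^{-5k/4}\sum_{y\in\Lambda(x,2^{k+1})}u(y)w_{k-2}(y)\le C_1\,\mu_u(x,2^{k+1}),$$
because $2/q'-5/4=3/4-2/q$. The constant $C_1$ does not depend on $A$. Choose $A=4C_0^2C_1$, and then choose $\eta_0$ as in (a). Then (2) gives (b). ∎

**Theorem 1.** *Let the sites $x\in\mathcal T$ be independently black with probabilities $1/2+v(x)$.*

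1. *There is $\eta_1(q)>0$ such that, if $[v]\le\eta_1$, almost surely all clusters of both colours are finite. If also $\mu_v(0,R)\to0$ as $R\to\infty$, then for every rectangle $\mathcal R$ the crossing probability of $n\mathcal R$ has the same limit as under $P_{1/2}$.*
2. *Both conclusions hold for every $v\in\ell^{8/3}$. For each $\tilde q>8/3$, both fail for some $v\in\ell^{\tilde q}$.*

**Proof.** 1. With $u=|v|$, the configuration $\{U_x\le1/2+v(x)\}$ is admissible. For small $\eta_1$,
$$P(W_1(x;1,2^j))\le C(1+A\eta_1)^{j+1}2^{-j/10}\to0.$$
So black clusters are finite, and by symmetry so are white ones.

Fix a small $\beta>0$. Let $\mathcal R'$ be $n\mathcal R$ lengthened by $\beta n$ at both ends. Suppose the critical configuration has a black horizontal crossing $\Gamma$ of $\mathcal R'$ that stays $\beta n$ away from the top and bottom. Suppose also that the perturbed configuration has a white vertical crossing $\Gamma'$ of $n\mathcal R$.

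Start from an admissible configuration that is white on $\Gamma'$ and black on $\Gamma\setminus\Gamma'$. Blacken the sites of $\Gamma\cap\Gamma'$, which are free, one at a time. One of them, $y$, is pivotal for the crossing of $\mathcal R'$. So $W_2(y;1,2^j)$ occurs, where $\beta n/4<2^j\le\beta n/2$. By Proposition 2 and Hölder's inequality, such a $y$ exists with probability at most $C_\beta\,\mu_v(0,Cn)\to0$.

The critical limit is Cardy's formula (Smirnov, 2001), which is continuous in the rectangle. Letting $\beta\to0$ gives the lower bound, and exchanging colours gives the upper bound.

2. Take $q=2$. Then $\mu_v(x,R)\le C\|v\|_{\ell^{8/3}(\Lambda(x,R))}$. Approximation by finitely supported functions shows that $\mu_v(0,R)\to0$. It also shows that $[v]\le\eta_1$ once $v$ is set to zero on a suitable finite set. All clusters are then finite, so restoring finitely many sites affects neither conclusion.

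For the converse, take the radial example $v=\frac14(1+|x|)^{-\lambda}$ with $2/\tilde q<\lambda<3/4$. By Proposition 1(iii), white crossings at scale $n$ have probability at most $C\exp(-cn^{1-4\lambda/3})$. So black crossing probabilities tend to one, and Borel–Cantelli gives an infinite black cluster. ∎

## 5 Uncertainty

At a subcritical threshold, the largest cluster is a rare object that could form anywhere on the screen. We must show that the picture does not attract it.

Fix $p_0>0$. Let $p\in[p_0,1/2]$, and let $v\ge0$ be a function on the screen with $[v]\le\eta$. Write $\mu=\mu_N(v)$. In $\omega^0$, a site $x\in\mathcal T$ is black if $U_x\le p$. In $\omega^\pm$, it is black if it lies in the screen and $U_x\le p\pm v(x)$. Sites where $\omega^-$ and $\omega^+$ differ are *grey*. Let $T^-\le T^0\le T^+$ be the sizes of the largest black clusters within the screen.

Let $K\ge16$ be an absolute constant, to be fixed in Lemma 4. The number $\eta\le\eta_0/2$ will be chosen last, and $c,C$ do not depend on it. Let $L$ be a power of two with $16\le L\le\min(K\xi(p),N)$. Call $L$ *maximal* if $L>K\xi(p)/2$. Put
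$$s=s(L),\qquad m=\lceil\log(N/L)\rceil.$$
In statements involving $m$ we assume that $m$ is large, since the probability bounds are otherwise trivial.

Partition $\mathcal T$ into $L\times L$ *blocks*. Two blocks are adjacent if they share a side or a corner. Let $B^{(k)}$ be the square of $(2k+1)^2$ blocks centred at $B$.

Every configuration between $\omega^-$ and $\omega^+$ is admissible for $u=v+\frac12-p$, and $\mu_u(x,R)\le\eta+9(R/\xi(p))^{3/4}$. So Proposition 2 applies up to a scale $cL$. Shrinking annuli by bounded factors, we obtain a weight $w\ge1$ such that $w^t$ has average at most $C$ on each block, and
$$P\bigl(\kappa(x;r,R)\ge\ell\text{ for some configuration between }\omega^-\text{ and }\omega^+\bigr)\le Cw(x)\frac{\alpha_\ell(R)}{\alpha_\ell(r)}\tag{3}$$
for $x$ in the screen and $1\le r\le R\le2L$. If $cL<1$, this is trivial with $w=1$.

Let $\mathcal G^+$ be the set of sites joined in $\omega^+$ to distance $2L$, and $\mathcal G^-$ the set of sites joined in $\omega^-$ to distance $L$. An $\omega^+$-cluster is *long* if its diameter is at least $4L$; it then lies in $\mathcal G^+$. A grey site $y$ is *important* if $\kappa(y;1,L/2)\ge2$ for some configuration between $\omega^-$ and $\omega^+$. For a block $B$, define:

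- $I_B$, the indicator that $B$ contains an important site;
- $D_B=|B\cap\mathcal G^+\setminus\mathcal G^-|$;
- $Z_B=I_B+D_B/s$, which depends only on the sites of $B^{(2)}$;
- $X_B$, the maximum of $|B\cap\mathcal G^+|$ and of $|B\cap\mathcal C|$ over all $\omega^+$-clusters $\mathcal C$.

**Lemma 2.**

(i) *Two sites of $\mathcal G^-$ in the same $\omega^+$-cluster are joined by an $\omega^+$-black path whose grey sites are all important.*

(ii) *$EZ_B\le C\eta$ and $\sum_BEZ_B\le C\mu\,(N/L)^{5/4}$.*

(iii) *$EX_B^k\le(Cs\sqrt k)^k$ for $k\ge2$. Hence $P(X_B>\lambda s)\le Ce^{-c\lambda^2}$.*

**Proof.** (i) Take a minimal set $G$ of grey sites whose addition to $\omega^-$ connects the two sites. If we add only $G\setminus\{y\}$, for some $y\in G$, their clusters are distinct and adjacent to $y$. Both have diameter at least $L$, so $y$ is important.

(ii) Put $\mu_B=L^{3/4-2/q}\|v\|_{\ell^q(B^{(1)})}$. By (3) and Hölder's inequality, $EI_B\le CL^{-5/4}\sum_{y\in B}v(y)w(y)\le C\mu_B$.

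Let $x\in\mathcal G^+\setminus\mathcal G^-$. Take a minimal set of grey sites whose addition to $\omega^-$ joins $x$ to distance $2L$. It contains a site $y$ with $d=|y-x|\le L$. Suppose $d\ge8$. As in (i), some intermediate configuration has $\kappa(y;1,\lfloor d/4\rfloor)\ge2$. Also, $\omega^+$ crosses the annuli around $x$ with radii $(1,\lfloor d/2\rfloor)$ and $(2d,2L)$. These three events and the event that $y$ is grey are independent. If $d<8$, we use only that $y$ is grey and that the annulus with radii $(16,2L)$ is crossed. By (3),
$$P(x\in\mathcal G^+\setminus\mathcal G^-)\le C\pi(L)\,w(x)^2\sum_{|h|\le L}\frac{v(x+h)\,w(x+h)}{(1+|h|)^{5/4}}.$$
Sum over $x\in B$, using Hölder's inequality with exponents $q,t,t,t$ for each $h$. This gives $ED_B\le Cs\mu_B$. Finally, $\mu_B\le C\eta$, and Hölder's inequality gives $\sum_B\mu_B\le C\mu(N/L)^{5/4}$.

(iii) See Section 7. ∎

We need two increasing events for $\omega^0$. Let $O_B$ be the event that $B^{(1)}\setminus B$ contains a black circuit around $B$. By RSW, $P(O_B)\ge c$.

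The number of sites of $B$ joined to distance $2L$ has mean at least $cs$. Its second moment is at most $Cs^2$, by Lemma 2(iii) with $v=0$. So it exceeds some $c_0s$ with probability at least $c$. Let $B_1,B_2,\dots$ be the successive blocks to the right of $B$. Require this event and $O_{B_i}$ for each $i=2,\dots,k+1$, together with a horizontal black crossing of $B\cup B_1\cup\dots\cup B_{k+1}$. Call the intersection $H(B,k)$. By RSW and FKG,
$$P(H(B,k))\ge c^k.\tag{4}$$
On $H(B,k)$, the square $B^{(k+2)}$ contains a connected black set that meets $B$ and has at least $c_0ks$ sites in $B_2\cup\dots\cup B_{k+1}$.

Let $\psi(n)$ be the probability that $B^{(2m)}$ contains a connected $\omega^0$-black set with at least $n$ sites. Let $n_*$ be the largest integer with $\psi(n_*)\ge e^{-15m/8}$.

**Lemma 3.** *We have $n_*\ge c_1ms$ for some $c_1>0$. With probability at least $1-Ce^{-m}$, we have $T^0\ge n_*$ and $\max_BX_B\le Cs\sqrt m$, and every largest $\omega^+$-cluster is long.*

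**Proof.** The first claim is (4), with $k$ a small multiple of $m$. The screen contains $ce^{2m}/m^2$ disjoint translates of $B^{(2m)}$, so $P(T^0<n_*)\le\exp(-ce^{m/8}/m^2)$. The bound on $X_B$ follows from Lemma 2(iii) and a union bound. A cluster that is not long meets at most 25 blocks, so it then has at most $Cs\sqrt m<n_*$ sites. ∎

**Lemma 4.** *Let $L$ be maximal, with $K$ large and $\eta$ small.*

(i) *With probability at least $1-Ce^{-m}$, every long cluster meets at most $m$ blocks.*

(ii) *For every $\theta>0$ there is $\beta>0$ with the following property. Suppose that $\zeta_B$ depends only on the sites of $B^{(3)}$, that $0\le\zeta_B\le1+2|\mathcal G^+\cap B^{(1)}|/s$, and that $E\zeta_B\le\beta$. Then, with probability at least $1-Ce^{-m}$, every long cluster $\mathcal C$ satisfies $\sum_{B\cap\mathcal C\ne\emptyset}\zeta_B\le\theta m$.*

**Proof.** A given block lies in at most $64^k$ connected sets of $k$ blocks. The blocks split into 49 classes, within each of which the squares $B^{(3)}$ are disjoint.

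(i) Let $x\in B\cap\mathcal G^+$, and take a minimal set of grey sites joining $x$ to distance $2L$. Any member of it at distance between $L/2$ and $3L/2$ from $x$ is important. If there is no such member, then $\omega^0$ has a black path of diameter $L$ in $B^{(2)}$. Hence
$$P(B\cap\mathcal G^+\ne\emptyset)\le Ce^{-cK}+C_K\eta=:\beta_0,$$
with absolute constants in the first term. Choose $K$, and then $\eta$, so that $64\beta_0^{1/49}\le e^{-3}$. A given block then lies in a connected set of $m$ blocks that all meet $\mathcal G^+$ with probability at most $e^{-3m}$. Sum over the $Ce^{2m}$ blocks meeting the screen.

(ii) The $\zeta_B$ have uniformly Gaussian tails by Lemma 2(iii). So $Ee^{392\zeta_B/\theta}\le2$ if $\beta$ is small. For a set $\mathcal A$ of at most $m$ blocks, Hölder's inequality over the 49 classes gives $P(\sum_{\mathcal A}\zeta_B>\theta m)\le2^me^{-8m}$. Sum over the at most $Ce^{2m}64^m$ connected sets $\mathcal A$ that meet the screen, and use (i). ∎

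**Proposition 3.** *If $\eta$ is small, then for $0<\gamma<1$,*
$$P(T^+-T^->\gamma s)\le Ce^{-m}+C\gamma^{-1}\mu\,e^{5m/4}.$$
*If $L$ is maximal, then $e^{5m/4}$ can be replaced by $e^{-m/2}$.*

**Proof.** Work on the event of Lemma 3, and let $\mathcal C$ be a largest $\omega^+$-cluster. If $\mathcal C$ has no important site, then $\mathcal C\cap\mathcal G^-$ lies in one $\omega^-$-cluster by Lemma 2(i). Therefore
$$\min\{1,(T^+-T^-)/s\}\le\sum_{B\cap\mathcal C\ne\emptyset}Z_B.\tag{5}$$
Lemma 2(ii) and Markov's inequality give the first claim.

Now let $L$ be maximal, and let $\theta<c_1/2$ be a small constant, to be fixed below. Put
$$\zeta_B=D_B/s+I_B\bigl(1+|\mathcal G^+\cap B^{(1)}|/s\bigr).$$
Then $E\zeta_B\le C\sqrt\eta$, so Lemma 4 applies once $\eta$ is small in terms of $\theta$. We work on its events too.

Fix a block $B_0$. We construct an event $V$ that occurs whenever $\mathcal C$ meets $B_0$, is independent of $Z_{B_0}$, and has probability at most $e^{-7m/4}$. By (5) and Lemma 2(ii), this proves the second claim.

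*Removing the picture.* Suppose $\mathcal C$ meets $B_0$. Since $|\mathcal C|\ge n_*>\theta ms$, the set $\mathcal C\cap\mathcal G^-$ is not empty. By Lemma 2(i), it is contained in a connected set $\mathcal C'\subset\mathcal C$ whose grey sites are all important.

Let $B_*$ be a rightmost block meeting $\mathcal C'$. Let $Q$ be the part of $B_0^{(m)}$ that is not to the right of the column of $B_*$. Let $\mathcal B$ consist of $B_*$, the blocks containing a grey site of $\mathcal C'$, and the blocks of $B_0^{(2)}\cap Q$. Then $|\mathcal B|\le\theta m+26$.

Call a site *remote* if it lies outside $\bigcup_{B\in\mathcal B}B^{(1)}$. The set $\mathcal C'$ has at least $n_*-\theta ms-Cs\sqrt m$ remote sites. So the following event occurs:

> $V(\mathcal B,B_*)$: some connected subset of $Q$ meets $B_*$, is $\omega^0$-black outside the blocks of $\mathcal B$, and has at least $n_*-2\theta ms$ remote sites.

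For fixed $(\mathcal B,B_*)$, this event is increasing in $\omega^0$ and does not depend on the sites of $B_0^{(2)}$. Let $V$ be the union over all pairs that can arise.

*Repairing the cluster.* Put $k=\lceil3\theta m/c_0\rceil$, so that $k+2\le m$ for small $\theta$. Suppose that $V(\mathcal B,B_*)$, $H(B_*,k)$ and all $O_B$ with $B\in\mathcal B$ occur. Let $\Gamma$ be the union of $B_*$ and the connected sets supplied by the first two events. It is connected, it is black outside the blocks of $\mathcal B$, and it has more than $n_*$ remote sites.

These remote sites lie in one black cluster of $B_0^{(2m)}$. Otherwise, after whitening the complement of that square, a white circuit would separate two of them. It would meet $\Gamma$, necessarily in a block $B\in\mathcal B$. It would then be enclosed by the black circuit of $O_B$ and could surround no remote site, a contradiction. By FKG and (4),
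$$c^{|\mathcal B|+k}\,P(V(\mathcal B,B_*))\le\psi(n_*+1)<e^{-15m/8}.$$

*Counting.* There are at most $(2m+1)^2$ choices of $B_*$. The $j\le\theta m$ blocks containing grey sites of $\mathcal C'$ lie in a connected set of at most $m$ blocks that contains $B_0$. List them along a tour of a spanning tree, starting from $B_0$. In block units, the successive displacements have total length at most $2m$. The number of such lists is at most
$$e^{2\theta m}\Bigl(\sum_{z\in\mathbb Z^2}e^{-\theta|z|}\Bigr)^j\le e^{2\theta m}(C/\theta^2)^{\theta m}.$$
Thus $P(V)\le Cm^3e^{C\theta\log(1/\theta)m}e^{-15m/8}$. For small $\theta$ and large $m$, this is at most $e^{-7m/4}$. ∎

A small change in the statistic affects the decision only if the statistic is close to the critical value. That is unlikely.

**Proposition 4.** *There is $M\ge1$ with the following property. Suppose either that $\gamma=e^{-Mm}$, or that $L$ is maximal and $\gamma=e^{-m/4}$. If $\gamma s\ge1$, then $P(|T^0-\phi|\le\gamma s)\le Ce^{-cm}$ for every $\phi$.*

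**Proof.** See Section 8. ∎

**Theorem 2.** *There are $\eta,c,C>0$, depending only on $q$ and $p_0$, such that $[v]\le\eta$ implies*
$$P(T^-<\phi\le T^+)\le C\min\{\mu,\ \xi(p)/N\}^c$$
*for all $N$, all $\phi$ and all $p\in[p_0,1/2]$.*

**Proof.** The event implies that $T^+-T^->\gamma s$, or else that $\gamma s\ge1$ and $|T^0-\phi|\le\gamma s$.

The bound $C(\xi(p)/N)^c$ is trivial if $K\xi(p)>N$. Otherwise take $L$ maximal and $\gamma=e^{-m/4}$, and apply Propositions 3 and 4.

For the bound $C\mu^c$, assume $0<\mu<1$ and put $\beta=1/(M+3)$. If $\mu^\beta N>K\xi(p)$, it follows from the first bound. If $\mu^\beta N<16$, a grey site exists with probability at most $2\|v\|_1\le2N^{5/4}\mu\le C\mu^{1/2}$. In the remaining case, let $L$ be the largest power of two not exceeding $\mu^\beta N$. Then $\mu\asymp e^{-(M+3)m}$. With $\gamma=e^{-Mm}$, the two propositions give $Ce^{-cm}\le C\mu^{c\beta}$. ∎

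## 6 Multiple testing and invisible pictures

We now compare the decisions with and without the picture, for the same realisation of the noise.

**Theorem 3 (Uncertainty).** *Let $1<q\le8/3$. There are $\eta,c,C>0$, depending only on $q$, $F$ and $\bar a/\sigma$, such that for every $N$, every multiple maximum cluster test and every picture with $[f]\le\eta\sigma$,*
$$P\bigl(\Psi(f)\ne\Psi(0)\bigr)\le C\bigl(\mu_N(f)/\sigma\bigr)^c.$$

**Proof.** Take $\sigma=1$ and $f\ne0$. By symmetry it suffices to treat the statistics $T_+$. Put
$$U_x=1-F(\varepsilon(x)),\qquad p_k=1-F(a_k),\qquad v=\mathrm{Lip}(F)\,|f|,\qquad\mu=\mu_N(v).$$
The Noise Properties give $p_k\ge1-F(\bar a)>0$ and $\frac12-p_k\asymp2^{-k}$. With or without the picture, the level set $\{Y\ge a_k\}$ lies almost surely between the configurations $\omega^\pm$ built from $p_k$ and $v$.

First consider the $k$ with $\frac12-p_k>\mu N^{-3/4}$. The numbers $\xi(p_k)/N$ grow geometrically and stay below $\mu^{-4/3}$. By Theorem 2, the picture changes one of these tests with probability at most
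$$C\sum_k\min\{\mu,\xi(p_k)/N\}^c\le C\mu^c\log(1/\mu).$$

The level sets for all remaining $k$ lie between the configurations $\omega^\pm$ built from $p=1/2$ and $\tilde v=v+\mu N^{-3/4}$. Here $[\tilde v]\le10[v]$ and $\mu_N(\tilde v)\le2\mu$. Let $\phi$ be the least critical value of these tests. The picture can affect whether one of them rejects only if $T^-<\phi\le T^+$. Apply Theorem 2 once more, and decrease $c$. ∎

**Corollary 1.**

(i) *For every picture, the power differs from the level by at most $C(\|f\|_{8/3}/\sigma)^c$.*

(ii) *Let $0\le d<5/4$, and suppose that the support $S$ of $f$ satisfies*
$$|S\cap\Lambda(x,R)|\le C_SR^d\qquad\text{for all }x\text{ and all }R\ge1.\tag{6}$$
*There is $\rho_0>0$ such that, if $|f|\le\rho_0\sigma$, the power differs from the level by at most $CN^{-c}$. The constants depend only on $d$, $C_S$, $F$ and $\bar a/\sigma$.*

**Proof.** For (i), take $q=8/3$. The claim is trivial if $\|f\|_{8/3}>\eta\sigma$. For (ii), take $1<q<4(2-d)/3$. Then $\mu_f(x,R)\le\rho_0\sigma C_S^{1/q}R^{3/4-(2-d)/q}$, and the exponent of $R$ is negative. ∎

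Part (i) gives an uncertainty relation in product form. If the signal to noise ratio is at most $\rho$, then a fixed gain of power over level requires
$$\rho\cdot|\operatorname{supp}f|^{3/8}\ge c,$$
whatever the shape of the object. In particular, every picture with $\rho=o(N^{-3/4})$ is missed.

Neither exponent in the corollary can be increased.

**Proposition 5.** *There are maximum cluster tests whose level tends to zero and whose power tends to one against:*

(i) *the constant picture $f=\sigma N^{-\lambda}$, for any $0<\lambda<3/4$;*

(ii) *the picture $f=\rho\sigma\mathbf 1_S$, for any $\rho>0$, any $5/4<d<2$, and suitable sets $S=S_N$ satisfying (6) with $C_S$ independent of $N$.*

For $\tilde q>8/3$ and $2/\tilde q<\lambda<3/4$, the picture in (i) has $\|f\|_{\tilde q}\to0$.

**Proof.** Use one threshold $a_k\le\sigma/N$, with critical value $\lceil s(N)\log N\rceil$. The level tends to zero by monotonicity and Lemma 2(iii), applied with $p=1/2$, $v=0$ and $L\asymp N$.

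(i) This is the usual finite-size scaling argument; compare Borgs et al. (2001). Sites are black with probability at least $\frac12+cN^{-\lambda}$. Take $L\asymp N^{\lambda'}$ with $4\lambda/3<\lambda'<1$. With probability tending to one, the screen has no white path of diameter $L$. It then has at most one black cluster of diameter at least $2L$.

In the monotone coupling, that cluster contains the set $\mathcal G^+$ defined from $p=1/2$ and $v=0$. The size of $\mathcal G^+$ has mean at least $c(N/L)^2s(L)$. Its variance is at most $C(N/L)^2s(L)^2$, by Lemma 2(iii) and finite range of dependence. So with probability tending to one,
$$T_+(a_k)\ge cN^2\pi(L)\ge c\,s(N)(N/L)^{1/10}.$$

(ii) Put each site of the screen in $S$ independently with probability $N^{d-2}$. Averaged over $S$, the level set is homogeneous percolation as in (i), with $\lambda=2-d$. So the average power tends to one. For $R\le N$, the inequality (6) fails at a given $x$ with probability at most
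$$\bigl(9eC_S^{-1}(R/N)^{2-d}\bigr)^{C_SR^d}.$$
For large $C_S$, a union bound shows that (6) holds with probability tending to one. Hence some deterministic $S_N$ has both properties. ∎

**Remark.** (i) The limitation belongs to the method. For Gaussian noise, the likelihood ratio test detects a given picture as soon as $\|f\|_2/\sigma\to\infty$. A straight crack of contrast $\rho_0$ across the screen has $\|f\|_2/\sigma\asymp\sqrt N$, and yet every test of Definition 1 misses it.

(ii) Theorem 3 gives a sufficient condition for invisibility. We do not claim that every picture violating it is detected, and we leave open the case $q=1$. Supercritical thresholds, studied by Arias-Castro and Grimmett (2013), are not part of the procedure and are not covered.

**Appendix.**

## 7 Moments of cluster sizes

We prove Lemma 2(iii). The argument is a weighted form of the moment method used by Borgs et al. (1999) and Kiss (2014).

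The power $X_B^k$ is at most the number of tuples $(x_1,\dots,x_k)\in B^k$ that lie entirely in $\mathcal G^+$ or entirely in one $\omega^+$-cluster. Put $d_i=\min_{j\ne i}|x_i-x_j|$. In either case, each $x_i$ is joined to distance $d_i$. The boxes $\Lambda(x_i,\lfloor d_i/3\rfloor)$ with $d_i\ge3$ are disjoint. By (3) and Proposition 1(i), a tuple is counted with probability at most
$$\prod_{i=1}^kC\,w(x_i)\,\pi(L)\Bigl(\frac L{1+d_i}\Bigr)^{1/8}.$$

Write $\langle\cdot\rangle$ for the average over $B^k$, and put $h(x,y)=(L/(1+|x-y|))^{1/4}$. Since $w^2$ has bounded average, Cauchy–Schwarz gives
$$EX_B^k\le(Cs)^k\Bigl(\sum_g\Bigl\langle\prod_ih(x_i,x_{g(i)})\Bigr\rangle\Bigr)^{1/2},$$
where $g$ runs over the at most $k^k$ maps of $\{1,\dots,k\}$ to itself without fixed points.

Each component of the multigraph with edges $\{i,g(i)\}$ has exactly one cycle. Removing one edge from each cycle splits the edges into two forests. Apply Cauchy–Schwarz to this splitting, and average out the leaves of each forest one at a time. The average of $h(x,\cdot)^2$ over $B$ is bounded uniformly in $x$, so each term is at most $C^k$. Hence $EX_B^k\le(Cs\sqrt k)^k$. ∎

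## 8 Anti-concentration of the test statistic

We prove Proposition 4, so we may take $v=0$. Conditioning on many small circuits is an idea of Járai (2003) and of van den Berg and Conijn (2013), who worked at criticality. Step 1 is Lemma 10 of the latter paper. We need a polynomial bound that also holds in the subcritical range.

Tile the lattice by *cells* $\Lambda(z,5r)$, where $16\le r\le L$ is a power of two. For a cell contained in the screen, its *ring* is the outermost black circuit around $z$ in $\{4r<|y-z|\le5r\}$, if there is one. Given the rings and all sites not enclosed by them, the enclosed sites still have law $P_p$.

**Step 1: one ring.** Let $\Xi$ be the number of enclosed sites connected to a given ring. Let $\Xi'$ count those outside $\Lambda(z,r)$, and let $b$ be a median of $\Xi'$.

With probability at least $c$, a white circuit in $\Lambda(z,2r)$ surrounds $\Lambda(z,r)$, and then $\Xi=\Xi'$. With probability at least $c$, at least $c_2s(r)$ sites of $\Lambda(z,r)$ are connected to the ring, by the second moment argument preceding (4). Put $h=c_2s(r)$. Since $\Xi'$ is increasing, FKG gives
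$$P(\Xi\le b)\ge c,\qquad P(\Xi\ge b+h)\ge c.\tag{7}$$

Choose the least $r$ for which $h\ge\gamma s$. Since $\gamma s\ge1$, we have $s(r)\asymp\gamma s$, and therefore $c\gamma\le r/L\le C\gamma^{1/2}$. Let $r'$ be a power of two within a factor two of $\sqrt{rL}$.

**Step 2: the largest cluster has many rings.** Call $x$ *anchored* if a black path inside $\Lambda(x,r')$ joins it to a ring. Suppose that this box lies in the screen. For $R=4^i$ with $200r\le R\le r'/3$, consider the annulus $\{R\le|y-x|\le3R\}$. Let $\mathcal E_R$ be the event that it contains a cell and a black circuit around $x$, and that this circuit is joined within the annulus to the ring of that cell. These events are increasing and independent.

We claim that $P(\mathcal E_R)\ge c$. With probability at least $c$, there is a black circuit around $x$ in $\{R\le|y-x|\le2R\}$. Condition on the innermost one, $\Gamma$, and let $y$ be a rightmost site of it. Choose a cell inside $\Lambda(y,30r)$ that lies strictly to the right of $y$.

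Temporarily resample the sites on and inside $\Gamma$. By RSW and FKG, the following all occur with probability at least $c$:

- the cell has a ring;
- a black circuit surrounds $y$ between distances $40r$ and $80r$;
- a black path to the right of $y$ joins the two.

Following the new circuit from this path until it first meets $\Gamma$ uses only sites outside $\Gamma$. This proves the claim.

If $x\in\mathcal G^+$ and some $\mathcal E_R$ occurs, then $x$ is anchored. By FKG,
$$P(x\in\mathcal G^+,\ x\text{ not anchored})\le C\pi(L)(r/r')^c.$$
Let $s\zeta_B$ be the number of unanchored sites in $B\cap\mathcal G^+$. At most $CLr'$ sites of $B$ lie within $r'$ of the boundary of the screen. Hence $E\zeta_B\le C\gamma^{c_3}$ for some $c_3\in(0,1)$. Put $M=3/c_3$.

If $\gamma=e^{-Mm}$, Markov's inequality gives $\sum_B\zeta_B\le1$ with probability at least $1-Ce^{-m}$. If $L$ is maximal, we use Lemma 4(ii) with $\theta=c_1/2$ instead. In both cases, Lemma 3 shows that a largest cluster has at least $s$ anchored sites, with probability at least $1-Ce^{-m}$.

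Now apply Lemma 2(iii) at scale $r'$, noting that $N/r'\le e^{Cm}$. With probability at least $1-Ce^{-m}$, no cluster has more than $Cs(r')\sqrt m$ sites in a block of side $r'$. Each ring anchors sites in a bounded number of such blocks. So the number of rings in a largest cluster is at least
$$\frac{cs}{s(r')\sqrt m}\ge\frac{c\gamma^{-1/4}}{\sqrt m}\ge n_1:=e^{m/20}.$$

**Step 3: the maximum.** Condition on the rings and on all sites they do not enclose. This determines which rings lie in a common cluster. Let $S_1,S_2,\dots$ be the sizes of the clusters with at least $n_1$ rings. There are at most $e^{Cm}$ of them, and they are conditionally independent. Each is a constant plus a sum of at least $n_1$ independent variables satisfying (7).

By (7), each summand can be realised so that, with probability $c$, it is chosen by a fair coin from two values at least $h$ apart. Fix $i$ and condition on everything except the coins. Outside an event of probability $e^{-cn_1}$, the size $S_i$ depends on $n\ge cn_1$ coins, and turning a tail into a head increases it by at least $h$.

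Let $I=[\phi-h,\phi)$, let $\beta_k=2^{-n}\binom nk$, and let $\tau_k=P(S_i\ge\phi\mid k\text{ heads})$. Turning over a uniformly chosen tail shows that $P(S_i\in I\mid k\text{ heads})\le\tau_{k+1}-\tau_k$ for $k<n$. Summation by parts gives
$$P(S_i\in I)\le2\beta_n+\sum_{k=1}^n\tau_k(\beta_{k-1}-\beta_k).$$
For $k\le n/2+n^{2/3}$ we have $\beta_{k-1}-\beta_k\le Cn^{-1/3}\beta_k$. The other terms add up to at most $Ce^{-cn^{1/3}}$. Averaging out the conditioning used for the coins,
$$P(S_i\in I)\le Cn_1^{-1/3}P(S_i\ge\phi)+Ce^{-cn_1^{1/3}}.$$

Multiply by $P(S_j<\phi\text{ for all }j\ne i)$ and sum over $i$. The events $\{S_i\ge\phi,\ S_j<\phi\text{ for all }j\ne i\}$ are disjoint, so
$$P(\max_iS_i\in I)\le Cn_1^{-1/3}+e^{Cm}e^{-cn_1^{1/3}}\le Ce^{-cm}.$$
By Step 2, $T^0=\max_iS_i$ with probability at least $1-Ce^{-m}$. Since $\phi$ was arbitrary and three translates of $I$ cover $[\phi-\gamma s,\phi+\gamma s]$, Proposition 4 follows. ∎
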